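\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Popt}{P_{\mathrm{opt}}}
\newcommand{\Ppg}{P_{\mathrm{pg}}}
\newcommand{\Psucc}{\E_{\mathcal C}\Pr[\mathrm{succ}]}
\allowdisplaybreaks

\begin{document}

\title{Pretty Good Measurements at $k$ Receivers:\\ The Optimal Exponent Is $2^k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beigi and Gohari extended the one-shot technique of Yassaee, Aref and Gohari to quantum problems with one receiver, using the pretty good measurement as the decoder. They left Marton coding open. We determine what this decoder guarantees when $k\geq2$ separated receivers use it and all of them must be right. If the best local measurements succeed together with probability $P$, then the pretty good measurements do so with probability at least $P^{k+1}$ on separable states and at least $P^{2^k}$ in general. Both exponents are optimal as $P\to0$. For fixed $\epsilon>0$ and large $k$, the joint success probability can be doubly exponentially small in $k$ even when $P\geq1-\epsilon$. We also treat Marton's random code with independent auxiliary variables. When each receiver's own one-shot bound is of order $1/\Gamma$, with $k$ fixed and $\Gamma$ large, the worst-case joint success probability is of order $\Gamma^{-(2^k-1)}$, against $\Gamma^{-k}$ classically. Thus the classical product-form bound is false for pretty good measurements, already with two receivers.
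\end{abstract}

\section{Introduction}

Beigi and Gohari~\cite{BG} observed that the stochastic likelihood decoder of Yassaee, Aref and Gohari~\cite{YAG} is the commutative case of the pretty good measurement (PGM). They wrote the success probability of the PGM as a collision relative entropy and averaged it by Jensen's inequality. For a random code $\mathcal C$ with $M$ messages over a classical-quantum (c-q) channel from $U$ to $B$, their Theorems 3 and 4 give
\begin{align}\label{eq:BG}
\Psucc\geq\frac{1-\epsilon}{\Gamma},\qquad
\Gamma=1+M\,2^{-D_s^\epsilon(\rho_{UB}\|\rho_U\otimes\rho_B)},
\end{align}
where $D_s^\epsilon$ is the information spectrum relative entropy.

The classical technique was designed for networks, where it produces one factor for each coder. Take a classical broadcast channel with $k$ receivers, and give each receiver an independent random codebook. This is the simplest case of Marton coding, with no covering step. Convexity of $1/(x_1\cdots x_k)$, used as in \cite[Section III-C]{YAG}, shows that all receivers decode correctly with probability
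\begin{align}\label{eq:product}
\Psucc\geq\frac{1-k\epsilon}{\Gamma_1\Gamma_2\cdots\Gamma_k},
\end{align}
where $\Gamma_i$ is the quantity in~\eqref{eq:BG} for receiver $i$. Unlike a union bound on the decoding errors, \eqref{eq:product} stays positive however large the $\Gamma_i$ are. The conclusion of~\cite{BG} raises the problem of extending the technique to quantum Marton coding, and points to missing operator convexity statements. We show that no such statement can give~\eqref{eq:product} for the PGM, and we find the optimal exponent in the bound that replaces it.

Two qubits already show the mechanism. For small $b$ let $\ket v=\ket0+b\ket1$, and consider
\begin{align}\label{eq:two}
\ket{00}-b^2\ket{11}=\ket v\ket0+\ket0\ket v-\ket v\ket v.
\end{align}
Let $L^\dagger L$ be the PGM element of the correct message at either receiver. The competing messages can be arranged so that $\|L\ket0\|$ is of order $b$ while $\|L\ket v\|=O(b^2)$. Each receiver then succeeds with probability of order $b^2$. The left side of~\eqref{eq:two} is almost a product state, which suggests joint success of order $b^4$. The right side shows that it is $O(b^6)$. Our main task is to make such a cancellation square the success probability again with every additional receiver.\\

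\noindent\textbf{Our contributions:}
Suppose that $k\geq2$ receivers hold parts of a state $\rho_x$, and that all of them must guess $x$ without communicating. Let $\Popt$ be the best probability with which they can do so, and let $\Ppg$ be the probability obtained when each uses the PGM of its own marginal states. We prove the following.
\begin{enumerate}
\item Always $\Ppg\geq\Popt^{2^k}$, and $\Ppg\geq\Popt^{k+1}$ if the states are fully separable (Corollary~\ref{cor:BK}). Neither exponent can be lowered, even at the cost of a constant depending on $k$ (Theorem~\ref{thm:sharp}).
\item For every $0<\epsilon<1$ and all large $k$, there is an ensemble with $\Popt\geq1-\epsilon$ and $\Ppg\leq2^{-2^{\epsilon k/12}}$ (Theorem~\ref{thm:reliable}).
\item For a c-q broadcast channel with independent i.i.d.\ codebooks, $\epsilon<1/k$ and all $\Gamma_i\leq\Gamma$, the PGMs achieve $\Psucc\geq(1-k\epsilon)^{2^k}\Gamma^{-(2^k-1)}$ (Corollary~\ref{cor:code}). For large $\Gamma$, some channel attains this bound up to a constant depending on $k$ and $\epsilon$. On that channel other decoders reach order $\Gamma^{-k}$ with the same codebooks (Theorem~\ref{thm:code}).
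\end{enumerate}
The examples need either a small success probability or many receivers. This is unavoidable: when $k$ is fixed and each receiver's error vanishes, the union bound applies. In particular, our results do not change any asymptotic rate region.\\

\noindent\textbf{Related works:}
For one receiver, $\Ppg\geq\Popt^2$ is the theorem of Barnum and Knill~\cite{BK}. Our lower bounds apply their Cauchy--Schwarz argument to each receiver, and the substance of this paper is in the matching examples. Later refinements for one receiver include Cheng's one-shot coding bound~\cite{Cheng}, the error exponents of Cheng and Liu for a variant of the PGM~\cite{ChengLiu}, and the sharp pairwise bound of Lee and Lami~\cite{LeeLami}. Quantum broadcast codes are analyzed in~\cite{SavovWilde,RSW,Cheng} by adding error probabilities, which says nothing once the sum exceeds one. Wilde~\cite{Wilde} uses PGMs for the different problem of one receiver and several senders.

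The task of guessing $x$ at all receivers at once was introduced by Majenz, Ozols, Schaffner and Tahmasbi~\cite{MOST} as local simultaneous state discrimination; see also~\cite{EHOST}. These works compare optimal strategies under different shared resources. We know of no earlier determination of the exponent for the PGM in this task.

\subsection{Notation}

Alphabets, probability spaces and dimensions are finite. Inverses are taken on supports. We write $\|\cdot\|$ for the Euclidean and operator norms, and call $L$ a contraction if $\|L\|\leq1$. A state is fully separable if it is a mixture of product states. The PGM of an ensemble $\{p(x),\rho_x\}$ with average state $\bar\rho$ has elements $p(x)\bar\rho^{-1/2}\rho_x\bar\rho^{-1/2}$. We often use that a positive semidefinite $d\times d$ matrix is at most $d$ times its diagonal part.

Let $\Pi_{\rho\leq2^R\sigma}$ project onto the non-negative spectral subspace of $2^R\sigma-\rho$. Following~\cite{TH,BG},
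\[
D_s^\epsilon(\rho\|\sigma)=\sup\big\{R:\ \tr\big(\rho\,\Pi_{\rho\leq2^R\sigma}\big)\leq\epsilon\big\}.
\]

\section{Collision relative entropy and several receivers}

For $S\geq0$ and hermitian $X,Y$ supported in the support of $S$, define the inner product
\[
\langle X,Y\rangle_S=\tr\big(XS^{-1/2}YS^{-1/2}\big).
\]
It is non-negative when $X,Y\geq0$, and the collision relative entropy is $D_2(\tau\|S)=\log\langle\tau,\tau\rangle_S$. For $0\leq T\leq I$ we have $\tr(\tau T)=\langle\tau,S^{1/2}TS^{1/2}\rangle_S$ and $\tr(S^{1/2}TS^{1/2}T)\leq\tr(ST)$. So for random $\tau,S,T$ the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:CS}
\big(\E\tr(\tau T)\big)^2\leq\E\langle\tau,\tau\rangle_S\cdot\E\tr(ST).
\end{align}

The following definition covers both fixed ensembles and random codes. In it, $A_i$ is the signal state of the correct message, $S_i$ is the sum of all signal states, and $T_i$ is a test with which the PGM is compared.

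\begin{definition}
A $k$-receiver experiment consists of a random state $\varrho$ on $B_1\cdots B_k$ and random operators $0\leq A_i\leq S_i$ and $0\leq T_i\leq I$ on each $B_i$, such that the marginals $\varrho_i$ of $\varrho$ satisfy $\E[\varrho_i\,|\,A_i,S_i,T_i]=A_i$. We put $E_i=S_i^{-1/2}A_iS_i^{-1/2}$ and
\[
P=\E\tr\varrho\,(E_1\otimes\cdots\otimes E_k),\qquad
p=\E\tr\varrho\,(T_1\otimes\cdots\otimes T_k),\qquad
\gamma_i=\E\tr(S_iT_i).
\]
\end{definition}

\begin{theorem}\label{thm:lower}
Every $k$-receiver experiment satisfies $p^{2^k}\leq P\prod_{i=1}^k\gamma_i^{2^{k-i}}$. If $\varrho$ is always a product state, then $p^{k+1}\leq P\prod_{i=1}^k\gamma_i$.
\end{theorem}

\begin{proof}
Let $p_j=\E\tr\varrho\,(E_1\otimes\cdots\otimes E_j\otimes T_{j+1}\otimes\cdots\otimes T_k)$, so that $p_0=p$ and $p_k=P$. Fix $j\geq1$, and let $W$ be the tensor product of the factors in $p_j$ other than the $j$th. Define
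\[
\tau=\E\big[\tr_{\neq j}\big(\varrho\,(I_{B_j}\otimes W)\big)\,\big|\,A_j,S_j,T_j\big].
\]
Since $0\leq W\leq I$, we have $0\leq\tau\leq A_j$. Moreover
\[
p_{j-1}=\E\tr(\tau T_j),\qquad p_j=\E\langle\tau,A_j\rangle_{S_j}\geq\E\langle\tau,\tau\rangle_{S_j}.
\]
Thus $p_{j-1}^2\leq\gamma_jp_j$ by~\eqref{eq:CS}, and iterating proves the first claim.

For product states let $f_i=\tr(\varrho_iT_i)$ and $e_i=\langle\varrho_i,A_i\rangle_{S_i}$. We have $e_i>0$ because $A_i$ dominates a positive multiple of $\varrho_i$. Fix $i$, and set $c=f_i/e_i$ and $\tau=\E[c\varrho_i\,|\,A_i,S_i,T_i]$. Then $\E\tr(\tau T_i)=\E[f_i^2/e_i]$. Let $(c',\varrho_i')$ be an independent copy of $(c,\varrho_i)$ given $(A_i,S_i,T_i)$. From $2cc'\leq c^2+c'^2$ we obtain
\[
\E\langle\tau,\tau\rangle_{S_i}=\E\big[cc'\langle\varrho_i,\varrho_i'\rangle_{S_i}\big]
\leq\E\big[c^2\langle\varrho_i,A_i\rangle_{S_i}\big]=\E[f_i^2/e_i].
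\]
Hence $\E[f_i^2/e_i]\leq\gamma_i$ by~\eqref{eq:CS}. H\"older's inequality and $f_i\leq1$ now give
\[
p^{k+1}=\Big(\E\prod_if_i\Big)^{k+1}\leq\Big(\E\prod_ie_i\Big)\prod_i\E\big[f_i^{k+1}/e_i\big]\leq P\prod_i\gamma_i.\qedhere
\]
\end{proof}

\section{An entangled state from a scheduling problem}\label{sec:state}

We now generalize~\eqref{eq:two}. The difficulty is that the PGM depends on the state being measured. A term added to cancel one amplitude changes the marginals, and the PGM then responds to the new term. So we need a state that cancels to high order and has very small marginal weights outside $\ket0$.

Regard $s\in\{0,\dots,n-1\}^n$ as a list of deadlines for $n$ jobs. Call a set $J$ of jobs \emph{feasible} if its jobs can be assigned distinct slots in $\{1,2,\dots\}$, with job $i$ receiving a slot at most $s_i$. Define
\[
\chi(s)=\sum_{J\text{ feasible for }s}(-1)^{|J|},\qquad
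\mu(t)=\sum_{e\in\{0,1\}^n}(-1)^{e_1+\cdots+e_n}\chi(t+e),
\]
where $t\in\{0,\dots,n-1\}^n$ and terms with a coordinate of $t+e$ equal to $n$ are omitted. Then $\chi(0)=1$, $|\chi(s)|\leq2^{\#\{i:\,s_i\geq1\}}$ and $|\mu(t)|\leq4^n$. Up to sign, $\chi$ is the reduced Euler characteristic of a transversal matroid. Part (a) below is the standard fact that it vanishes when the matroid has a coloop~\cite{Bjorner}.

\begin{lemma}\label{lem:schedule}
\emph{(a)} If $\chi(s)\neq0$ and $s_i=j\geq1$, then there are distinct jobs $l_1,\dots,l_j$, all different from $i$, with $s_{l_r}\geq r$.

\emph{(b)} If $\mu(t)\neq0$, then for every $r$ the $r$th smallest coordinate of $t$ is at least $r-1$.
\end{lemma}

\begin{proof}
(a) Let job $i_0$ have the largest deadline $g\geq j$. Suppose that every feasible $J$ avoiding $i_0$ has fewer than $g$ jobs. Such a $J$ leaves a slot for $i_0$, so $J\cup\{i_0\}$ is feasible. Pairing $J$ with $J\cup\{i_0\}$ gives $\chi(s)=0$, a contradiction. Hence jobs other than $i_0$ can fill all the slots $1,\dots,g$. Let $l_r$ be the job in slot $r$, and replace $i$ by $i_0$ if it occurs.

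(b) Suppose that a set $J_0$ of $r$ jobs has $t_i\leq r-2$ for all $i\in J_0$. In $t+e$ these jobs have deadlines at most $r-1\leq n-1$, so no feasible set contains $J_0$. Any other set $J$ misses some $i\in J_0$. Its feasibility does not depend on $e_i$, so its contributions with $e_i=0$ and $e_i=1$ cancel.
\end{proof}

Fix integers $d\geq2$ and $h\geq0$, and let $n=d+h$. For $0<a\leq1/2$ put
\begin{align}\label{eq:b}
b_0=1,\qquad b_j=\frac{a^{2^{j-1}}}{4n}\quad(j\geq1),\qquad
G=\sum_{j=0}^{d-1}b_jb_{j+1}\proj j.
\end{align}
Note that $\sum_{l\geq j}b_l\leq2b_j$. We will use $h=0$ for the sharp exponents and $h=2$ in Section~\ref{sec:reliable}.

\begin{theorem}\label{thm:state}
Let $v=\sum_{j=0}^{d-1}v_j\ket j$ with $v_0=1$ and $|v_j|\leq b_j$. There is a unit vector $\psi\in(\C^d)^{\otimes n}$ with the following properties.
\begin{itemize}
\item \emph{(Small marginals)} Each marginal $\psi_i$ satisfies $\bra j\psi_i\ket j\leq(16n\,a^{h-1}G_{jj})^2$ for $1\leq j<d$.
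\item \emph{(Cancellation)} If $L_1,\dots,L_n$ are contractions with domain $\C^d$ and $\|L_iv\|\leq b_d$, then
\[
\|(L_1\otimes\cdots\otimes L_n)\psi\|\leq2^na^{2^d-1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $u_0=\ket0$, $u_1=\cdots=u_h=0$, and $u_{h+j}=v_j\ket j$ for $1\leq j<d$. Define
\[
\Psi=\sum_s\chi(s)\,u_{s_1}\otimes\cdots\otimes u_{s_n},\qquad\psi=\Psi/\|\Psi\|.
\]
The coefficient of $\ket0^{\otimes n}$ in $\Psi$ is one. So $\|\Psi\|\geq1$, and it suffices to prove both bounds for $\Psi$.

We bound the norm of the part of $\Psi$ with $s_i=h+j$ by the triangle inequality, charging the factor $2$ in the bound on $|\chi(s)|$ to each nonzero coordinate. Coordinate $i$ contributes at most $2b_j$. Lemma~\ref{lem:schedule}(a) supplies jobs $l_1,\dots,l_{h+j}$. Summing over the position of $l_r$ and over its deadline contributes at most $2n\sum_{l\geq r}\|u_l\|\leq4nb_{\max(r-h,1)}$. Each remaining coordinate contributes at most $1+4b_1$. Since $(1+4b_1)^n\leq e^a\leq2$, the norm is at most
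\[
4b_j\prod_{r=1}^{h+j}4nb_{\max(r-h,1)}=4b_j\,a^{h+2^j-1}=16n\,a^{h-1}b_jb_{j+1}.
\]
This proves the first property.

For the second, let $z_t=u_0+\cdots+u_t$. Summation by parts in each coordinate gives
\[
\Psi=\sum_t\mu(t)\,z_{t_1}\otimes\cdots\otimes z_{t_n}.
\]
For $0\leq r<n$ we have $\|L_iz_r\|\leq\|L_iv\|+\|v-z_r\|\leq2b_{\max(r-h,0)+1}$, and this bound does not increase with $r$. There are at most $n^n$ terms, so Lemma~\ref{lem:schedule}(b) yields
\[
\|(L_1\otimes\cdots\otimes L_n)\Psi\|\leq n^n4^n\prod_{r=0}^{n-1}2b_{\max(r-h,0)+1}=2^na^{h+2^d-1}.\qedhere
\]
\end{proof}

We also need a sum of signal states for which the PGM almost annihilates $v$. Its square root will be built from the following operator.

\begin{lemma}\label{lem:Lambda}
Let $y_t=\sum_{j=0}^tb_j\ket j$ and $\Lambda=\sum_{t=0}^{d-1}\proj{y_t}$. Then $\Lambda$ is invertible on $\C^d$, and
\[
\tr\Lambda\leq2d,\qquad\|G\Lambda^{-1}\|\leq4d,\qquad\|G\Lambda^{-1}y_{d-1}\|=b_d.
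\]
\end{lemma}

\begin{proof}
The trace bound follows from $\|y_t\|^2\leq2$. The vectors $y_t$ form a basis. Its dual basis is $w_t=b_t^{-1}\ket t-b_{t+1}^{-1}\ket{t+1}$ for $t<d-1$, together with $w_{d-1}=b_{d-1}^{-1}\ket{d-1}$. Hence $\Lambda^{-1}=\sum_t\proj{w_t}$. The second claim follows from $\|Gw_t\|\leq2b_{t+1}$ and $\|w_t\|\leq2/b_{t+1}$. The third follows from $\Lambda^{-1}y_{d-1}=w_{d-1}$.
\end{proof}

\section{Simultaneous state discrimination}

Let $x$ be drawn with probability $p(x)$, and let $k$ receivers share the state $\rho_x$ on $B_1\cdots B_k$. If receiver $i$ applies the POVM $\{F^{(i)}_x\}_x$, then all of them find $x$ with probability
\[
\sum_xp(x)\tr\rho_x\big(F_x^{(1)}\otimes\cdots\otimes F_x^{(k)}\big).
\]
The maximum of this expression is $\Popt$. Its value for the PGMs of the marginal ensembles $\{p(x),\rho_x^{(i)}\}$ is $\Ppg$.

\begin{corollary}\label{cor:BK}
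Every ensemble satisfies $\Ppg\geq\Popt^{2^k}$. If every $\rho_x$ is fully separable, then $\Ppg\geq\Popt^{k+1}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\varrho=\rho_x$, $A_i=\rho_x^{(i)}$, $S_i=\sum_{x'}p(x')\rho_{x'}^{(i)}/p(x)$ and $T_i=F_x^{(i)}$. Then $E_i$ is the PGM element for $x$, and $\gamma_i=1$. In the separable case, let $\varrho$ be a random product state whose mean given $x$ is $\rho_x$.
\end{proof}

The next lemma turns a single state into an ensemble.

\begin{lemma}\label{lem:embed}
Let $\psi\in\mathcal H^{\otimes k}$ be a unit vector with marginals $\psi_i$. Let $S>0$ on $\mathcal H$ be such that $q=1/\tr S<1$ and every $L_i=\psi_i^{1/2}S^{-1/2}$ is a contraction. There are ensembles of $M$ equiprobable states with
\[
q\leq\Popt\leq q+\frac1M,\qquad\lim_{M\to\infty}\Ppg=q\,\|(L_1\otimes\cdots\otimes L_k)\psi\|^2.
\]
\end{lemma}

\begin{proof}
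The hypothesis gives $\psi_i\leq S$, so $\omega_i=q(S-\psi_i)/(1-q)$ is a state. Give each receiver the space $\C^M\otimes\mathcal H$, and for $1\leq x\leq M$ let
\[
\rho_x=q\,\proj x^{\otimes k}\otimes\proj\psi+(1-q)\bigotimes_{i=1}^k\Big(\frac IM\otimes\omega_i\Big).
\]
Reading the classical label always succeeds on the first term, and the second term does not depend on $x$. This gives the bounds on $\Popt$. Since $\sum_x\rho_x^{(i)}=qI\otimes S$, the PGM of receiver $i$ has elements
\[
\proj x\otimes L_i^\dagger L_i+\frac IM\otimes(I-L_i^\dagger L_i).
\]
The second summand has norm at most $1/M$, and the second term of $\rho_x$ contributes at most $1/M$ to $\Ppg$. The limit follows.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $k\geq2$ there are ensembles with $\Popt>0$ arbitrarily small and
\[
\Ppg\leq\big(2^{16}k^7\,\Popt\big)^{2^k}.
\]
There are also classical ensembles with $\Popt>0$ arbitrarily small and $\Ppg\leq2\Popt^{k+1}$.
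\end{theorem}

\begin{proof}
The classical ensembles come from Lemma~\ref{lem:embed} with $\mathcal H=\C$ and $S=1/q$, for which $\Ppg\to q^{k+1}$.

For the first claim, apply Theorem~\ref{thm:state} with $h=0$, $n=d=k$ and $v=y_{k-1}$. Its bound on the marginals also holds for $j=0$, because $16kG_{00}/a=4$. Hence $\psi_i\leq k(16k/a)^2G^2$. Put
\[
\lambda=64k^{5/2}/a,\qquad S=\lambda^2\Lambda^2.
\]
By Lemma~\ref{lem:Lambda}, the operators $L_i=\psi_i^{1/2}S^{-1/2}$ satisfy $\|L_i\|\leq1$ and $\|L_iv\|\leq b_k$. Also
\[
\lambda^2\leq\tr S\leq4k^2\lambda^2=2^{14}k^7/a^2.
\]
Thus $q=1/\tr S$ tends to zero with $a$, and $a^2\leq2^{14}k^7q$. For large $M$, Lemma~\ref{lem:embed} and the cancellation property give $q\leq\Popt\leq2q$ and
\[
\Ppg\leq2q\,4^ka^{2(2^k-1)}\leq\big(2^{16}k^7q\big)^{2^k}.\qedhere
\]
\end{proof}

\begin{remark}
For two receivers the optimal exponent is $4$ in general and $3$ for separable states. The example attaining $4$ is~\eqref{eq:two}, and each receiver holds only one qubit and a classical label.
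\end{remark}

\subsection{Almost perfectly distinguishable ensembles}\label{sec:reliable}

With many receivers, the doubly exponential loss occurs even if all of them are handed $x$ in a classical register with probability close to one.

\begin{theorem}\label{thm:reliable}
For every $0<\epsilon<1$ and all sufficiently large $k$, there is a $k$-receiver ensemble with
\[
\Popt\geq1-\epsilon,\qquad\Ppg\leq2^{-2^{\epsilon k/12}}.
\]
\end{theorem}

\begin{proof}
Let $\theta=\epsilon/6$, $n=\lfloor\theta k/2\rfloor$, $h=2$, $d=n-2$ and $a=n^{-4}$. All estimates below are for $k$ large in terms of $\epsilon$. Take $\psi$ from Theorem~\ref{thm:state} with $v=y_{d-1}$. Since $16naG_{jj}\leq a^4/n$ for $j\geq1$, a union bound gives $|\langle0^{\otimes n}|\psi\rangle|^2\geq1-a^8$.

Add a basis vector $\ket*$ to $\C^d$, and let $\ket\phi=\sqrt{1-\theta}\,\ket*+\sqrt\theta\,\ket0$. Expand $\phi^{\otimes k}$ as a sum over the set $J$ of positions holding $\ket0$. By the Chernoff bound, the terms with $|J|<n$ have total squared norm at most $e^{-\theta k/8}\leq a^8$. Delete them. In every other term, replace $\ket0^{\otimes n}$ on the first $n$ positions of $J$ by $\psi$. Normalizing gives a unit vector $\Phi$ with
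\begin{align}\label{eq:overlap}
|\langle\phi^{\otimes k}|\Phi\rangle|^2\geq1-2a^8.
\end{align}
Different terms have $\ket*$ in different sets of positions. So the marginals $\Phi_i$ still satisfy $\bra j\Phi_i\ket j\leq(16naG_{jj})^2$ for $1\leq j<d$.

Let $Q=I-(1-\theta)^{-1/2}\ket\phi\bra*$. This is the projection onto $\C^d$ along $\phi$, and $\|Q\|\leq3$. We have $Q^\dagger\ket j=\ket j$ for $j\geq1$. The vector $Q^\dagger\ket0$ is orthogonal to $\phi$ and has squared norm $1/(1-\theta)$. By~\eqref{eq:overlap},
\[
\bra0Q\Phi_iQ^\dagger\ket0\leq\frac{2a^8}{1-\theta}\leq16a^4=(16naG_{00})^2.
\]
Therefore $Q\Phi_iQ^\dagger\leq n(16na)^2G^2$.

Now define $S$ by the first formula below. The second is checked by multiplication.
\[
S^{1/2}=\frac{\proj\phi}{(1-\theta)^2}+\frac{\theta}{2n}\Lambda,\qquad
S^{-1/2}=(1-\theta)\proj*+\frac{2n}{\theta}Q^\dagger\Lambda^{-1}Q.
\]
For $L_i=\Phi_i^{1/2}S^{-1/2}$, Lemma~\ref{lem:Lambda} gives
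\[
\|L_i\|\leq1-\theta+\frac{384\,n^{7/2}a}{\theta}\leq1,\qquad
\|L_iv\|\leq\frac{32\,n^{5/2}a}{\theta}\,b_d\leq b_d.
\]
Apply the cancellation property to each of the at most $2^k$ terms of $\Phi$, with the $L_i$ on the $n$ positions of $\psi$ restricted to $\C^d$. We obtain
\[
\|(L_1\otimes\cdots\otimes L_k)\Phi\|^2\leq\big(2^{k+n}a^{2^d-1}\big)^2\leq16^kn^{-2^n}<2^{-2^{\epsilon k/12}}.
\]
Finally $1<\tr S\leq\big((1-\theta)^{-2}+\theta\big)^2\leq(1-\theta)^{-6}$, so $q\geq1-\epsilon$. Lemma~\ref{lem:embed}, applied to $\Phi$ with $M$ large, completes the proof.
\end{proof}

\section{Random codes for c-q broadcast channels}

Consider a channel that maps $u=(u_1,\dots,u_k)$ to a state $\rho_u$ on $B_1\cdots B_k$, and fix a product distribution $p_{U_1}\cdots p_{U_k}$. Let $\rho^{(i)}_{u_i}$ be the marginal on $B_i$, averaged over the other inputs. The random code $\mathcal C$ consists of independent codewords $u_i(m)\sim p_{U_i}$ for $1\leq i\leq k$ and $1\leq m\leq M$. The messages $(m_1,\dots,m_k)$ are sent as $(u_1(m_1),\dots,u_k(m_k))$, and receiver $i$ applies the PGM of the equiprobable states $\rho^{(i)}_{u_i(1)},\dots,\rho^{(i)}_{u_i(M)}$. Success means that every receiver finds its own message. By symmetry we may assume that all messages equal $1$. For $0<\epsilon<1/k$ put
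\[
\Gamma_i=1+M\,2^{-D_s^\epsilon(\rho_{U_iB_i}\|\rho_{U_i}\otimes\rho_{B_i})}.
\]

\begin{corollary}\label{cor:code}
The PGM decoders satisfy
\[
\Psucc\geq(1-k\epsilon)^{2^k}\prod_{i=1}^k\Gamma_i^{-2^{k-i}}.
\]
If every $\rho_u$ is fully separable, then $\Psucc\geq(1-k\epsilon)^{k+1}\prod_i\Gamma_i^{-1}$.
\end{corollary}

\begin{proof}
Choose $R_i$ in the set whose supremum defines the $i$th information spectrum relative entropy. The projection onto the positive part of $\rho_{U_iB_i}-2^{R_i}\rho_{U_i}\otimes\rho_{B_i}$ is block diagonal in $u_i$. It has probability at least $1-\epsilon$ under $\rho_{U_iB_i}$ and at most $2^{-R_i}$ under $\rho_{U_i}\otimes\rho_{B_i}$. Let $T_i$ be its block at $u_i(1)$.

Let $\varrho$ be the channel output, or in the separable case a random product state with that conditional mean. Take $A_i=\rho^{(i)}_{u_i(1)}$ and $S_i=\sum_m\rho^{(i)}_{u_i(m)}$. Since the codebooks are independent, this is a $k$-receiver experiment. It has $p\geq1-k\epsilon$ and $\gamma_i\leq1+M2^{-R_i}$. Apply Theorem~\ref{thm:lower} and let each $R_i$ approach its supremum.
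\end{proof}

So separable outputs obey the product bound~\eqref{eq:product} up to a constant. For entangled outputs, the total exponent $2^k-1$ in the corollary cannot be lowered.

\begin{theorem}\label{thm:code}
For every $k\geq2$ and $0<\epsilon<1/k$ there is a constant $C$ with the following property. For every sufficiently large $\Gamma$, there are a c-q broadcast channel with independent uniform inputs and a code size $M$ such that $\Gamma_i\leq\Gamma$ for all $i$, while the PGM decoders have
\[
\Psucc\leq C\,\Gamma^{-(2^k-1)}.
\]
On the same random code, other local decoders achieve $\Psucc\geq C^{-1}\Gamma^{-k}$.
\end{theorem}

Lemma~\ref{lem:embed} is not enough here, because the sum of the signal states of a random code fluctuates and the cancellation is delicate. We will embed each receiver's system at random into a large space. The part of the PGM that acts on the transmitted state then becomes deterministic.

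Let $A$ and $S=\sum_{r=1}^ks_r\proj{e_r}$ be positive definite on $\C^k$, with the $e_r$ orthonormal. Put
\[
N_r=\big\lceil M\bra{e_r}A\ket{e_r}/s_r\big\rceil,\qquad N=\sum_rN_r,\qquad\hat S=\bigoplus_rs_rI_{N_r}.
\]
Split $\xi\in\{\pm1\}^N$ into blocks $\xi_r$ of lengths $N_r$, regarded as orthogonal vectors in $\C^N$. Define the isometry $V_\xi=\sum_rN_r^{-1/2}\ket{\xi_r}\bra{e_r}$. For independent uniform $\xi(1),\dots,\xi(M)$ write $V_m=V_{\xi(m)}$ and
\[
\Sigma=\sum_{m=1}^MV_mAV_m^\dagger,\qquad Z=V_1^\dagger\Sigma^{-1/2}V_1.
\]
The matrix $\E\Sigma$ equals $M\bra{e_r}A\ket{e_r}/N_r$ times the identity on block $r$, and has no off-diagonal blocks. Hence $(1-o(1))\hat S\leq\E\Sigma\leq\hat S$ as $M\to\infty$.

\begin{lemma}\label{lem:random}
Fix $A$ and $S$ with $\nu=\sqrt{\tr(AS^{-1})}<1/2$. Then $\|\Sigma\|\leq4\|S\|$ with probability tending to one. Along some sequence $M\to\infty$, the matrix $Z$ converges in probability to a deterministic $K>0$ with
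\[
(1-2\nu)S^{1/2}\leq K^{-1}\leq(1+2\nu)S^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $N/M\to\nu^2$. By the Bai--Yin theorem~\cite{BaiYin}, the smallest and largest eigenvalues of $W=M^{-1}\sum_m\xi(m)\xi(m)^{\mathsf T}$ therefore converge in probability to $(1-\nu)^2$ and $(1+\nu)^2$. The matrix $\Sigma$ is the entrywise product of $W$ with $MV_{\mathbf 1}AV_{\mathbf 1}^\dagger$, where $\mathbf1$ is the all-ones vector. The latter matrix is positive semidefinite with diagonal part $\E\Sigma$. By the Schur product theorem, with probability tending to one,
\[
(1-2\nu)^2\hat S\leq\Sigma\leq(1+2\nu)^2\hat S.
\]
This proves the norm bound. Since $x^{-1/2}$ is operator decreasing and $V_1^\dagger\hat S^{-1/2}V_1=S^{-1/2}$, it also places $Z$ between $S^{-1/2}/(1+2\nu)$ and $S^{-1/2}/(1-2\nu)$.

It remains to prove concentration, for which we use a standard resolvent argument. Write
\[
Z=\frac1\pi\int_0^\infty Y_t\,\frac{\mathrm dt}{\sqrt t},\qquad
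0\leq Y_t=V_1^\dagger(\Sigma+t)^{-1}V_1\leq(A+t)^{-1}.
\]
Fix $t>0$, and let $X=(\Sigma-V_1AV_1^\dagger+t)^{-1}$ and $F=V_1^\dagger XV_1$. The resolvent identity gives $Y_t=F(I+AF)^{-1}$, a uniformly continuous function of $F$ on the set $0\leq F\leq I/t$.

The matrix $X$ is independent of $\xi(1)$. Given $X$, the entry $\bra{e_r}F\ket{e_{r'}}$ is a quadratic form in independent signs, with variance at most $2\tr(X^2)/(N_rN_{r'})=O(1/M)$. Its conditional mean is zero if $r\neq r'$, and is the normalized trace of the $r$th diagonal block of $X$ otherwise. Changing one codeword changes $X$ by a matrix of rank at most $2k$ and norm at most $1/t$, and so changes this mean by $O(1/M)$. By the Efron--Stein inequality, the conditional mean has variance $O(1/M)$.

Thus $\E\|F-\E F\|\to0$, and so $\E\|Y_t-\E Y_t\|\to0$. Dominated convergence gives $\E\|Z-\E Z\|\to0$. As $0\leq Z\leq A^{-1/2}$, we can pass to a sequence along which $\E Z$ converges, and take $K$ to be its limit.
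\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
All constants depend only on $k$ and $\epsilon$. Let $a$ be small, and take $b_j$, $G$ and $\Lambda$ from Section~\ref{sec:state} with $h=0$ and $n=d=k$. We choose $A$ and $S$ first. They determine $K$, and only then do we choose the entangled state.

\emph{The matrices $A$ and $S$.}
Suppose that $v_0=1$ and $|v_j|\leq3b_j$. Theorem~\ref{thm:state} applies to $v$ with $3a$ in place of $a$. The resulting state has $\bra j\psi_i\ket j\leq(C_1G_{jj}/a)^2$ for $j\geq1$, where $C_1$ does not depend on $v$. Let $\eta=\epsilon/(2k)$ and
\[
A=\alpha\proj0+\frac{2k}{\eta}\sum_{j=1}^{k-1}(C_1G_{jj}/a)^2\proj j,
\]
with $\alpha$ chosen so that $\tr A=1$. Then $\alpha=1-O(a^4)\geq1-\eta^2$. With $\Pi=I-\proj0$, every such marginal satisfies $\psi_i\leq(1+\eta)\proj0+(1+\eta^{-1})\Pi\psi_i\Pi$. Hence
\begin{align}\label{eq:dominate}
(1-\eta)\psi_i\leq A.
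\end{align}
Also $A\leq(C_2/a)^2G^2$ for a constant $C_2$. Set $\lambda=16k^{7/2}C_2/a$ and $S=\lambda^2\Lambda^2$. Lemma~\ref{lem:Lambda} gives $\|S\|=O(a^{-2})$ and
\[
\nu\leq\sqrt k\,\|A^{1/2}S^{-1/2}\|\leq\frac1{4k^2}.
\]
Take $K$ and the sequence of code sizes from Lemma~\ref{lem:random}. The operator $ZAZ$ is a compression of a PGM element, so it is at most $I$. Hence $L=A^{1/2}K$ is a contraction.

\emph{The entangled state.}
Let $\Delta=\diag(b_0,\dots,b_{k-1})$. Then $\Lambda=\Delta H\Delta$ with $H_{jl}=k-\max(j,l)$. Write $K^{-1}=\lambda\Delta H'\Delta$. Lemma~\ref{lem:random} implies $\|H'-H\|\leq2\nu\|H\|\leq1/2$. The last column of $H$ consists of ones, so the numbers
\[
v_j=b_jH'_{j,k-1}/H'_{0,k-1}
\]
satisfy $v_0=1$ and $|v_j|\leq3b_j$. Moreover $Kv=\ket{k-1}/(\lambda b_{k-1}H'_{0,k-1})$, and so $\|Lv\|\leq2C_2b_k/(a\lambda)\leq b_k$. Let $\psi$ be the state of Theorem~\ref{thm:state} for this $v$ and the parameter $3a$. Then
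\begin{align}\label{eq:small}
\|L^{\otimes k}\psi\|^2\leq4^k(3a)^{2(2^k-1)}.
\end{align}

\emph{The channel.}
By~\eqref{eq:dominate}, $\omega_i=(A-(1-\eta)\psi_i)/\eta$ is a state. Add an erasure vector $\ket\perp$ to $\C^k$ and to $\C^N$, and let every $V_\xi$ fix it. With $\zeta=1+(k-1)\eta$, define the state
\[
\Omega=\frac1\zeta\Big((1-\eta)\proj\psi+\eta\sum_{i=1}^k\proj\perp^{\otimes(i-1)}\otimes\omega_i\otimes\proj\perp^{\otimes(k-i)}\Big).
\]
Each input $u_i$ is uniform on $\{\pm1\}^N$, and the output is
\[
\rho_u=(V_{u_1}\otimes\cdots\otimes V_{u_k})\,\Omega\,(V_{u_1}\otimes\cdots\otimes V_{u_k})^\dagger.
\]
The marginals are $\rho^{(i)}_{\xi}=\zeta^{-1}\big(V_\xi AV_\xi^\dagger+(k-1)\eta\proj\perp\big)$.

\emph{The PGM decoders.}
At each receiver the PGM element for message $1$ has the form
\[
\Sigma^{-1/2}V_1AV_1^\dagger\Sigma^{-1/2}+M^{-1}\proj\perp.
\]
Every term of $\Omega$ except the first has an erased receiver. Therefore, with $Z_1,\dots,Z_k$ independent copies of $Z$,
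\[
\Psucc\leq\E\big\|(A^{1/2}Z_1\otimes\cdots\otimes A^{1/2}Z_k)\psi\big\|^2+\frac1M.
\]
The right side converges to $\|L^{\otimes k}\psi\|^2$ along our sequence. By~\eqref{eq:small}, it is $O(a^{2(2^k-1)})$ once $M$ is large.

\emph{The information spectrum.}
Write $\rho=\rho_{U_iB_i}$ and $\sigma=\rho_{U_i}\otimes\rho_{B_i}$. Let $T$ be the test with blocks $T_\xi=V_\xi\proj0V_\xi^\dagger$. Then $\tr(\rho T)=\alpha/\zeta\geq1-\epsilon/2$. Since $\E\Sigma\leq\hat S$, we also have $\tr(\sigma T)\leq\|S\|/M$. For $2^R=\epsilon M/(2\|S\|)$ it follows that
\[
1-\tr\big(\rho\,\Pi_{\rho\leq2^R\sigma}\big)\geq\tr(\rho-2^R\sigma)_+\geq\tr\big((\rho-2^R\sigma)T\big)\geq1-\epsilon.
\]
Thus $D_s^\epsilon(\rho\|\sigma)\geq R$, and $\Gamma_i\leq1+2\|S\|/\epsilon\leq C_3/a^2$. Choosing $a=\sqrt{C_3/\Gamma}$ proves the first claim.

\emph{Other decoders.}
With probability tending to one, every receiver has $\sum_mT_{\xi(m)}\leq\Sigma/\alpha\leq8\|S\|I$. In that case the operators $T_{\xi(m)}/(8\|S\|)$ can be completed to a POVM. These POVMs succeed together with probability at least
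\[
\frac{1-\eta}{\zeta}\,|\langle0^{\otimes k}|\psi\rangle|^2\,(8\|S\|)^{-k}.
\]
The overlap is $1-O(a^4)$ by the bound on the marginals, so this is at least a constant times $\Gamma^{-k}$.
\end{proof}

\section{Conclusion}

The correspondence of~\cite{BG} between the likelihood decoder and the PGM keeps its classical strength for several receivers as long as their outputs are separable. With entangled outputs each additional receiver can square the joint success probability, and it can do no worse. This makes $2^k$ the optimal exponent in the $k$-receiver Barnum--Knill inequality, and $2^k-1$ the optimal exponent in the broadcast version of~\eqref{eq:BG}. A general quantum form of the product bound of~\cite{YAG} must therefore use a decoder other than the PGM of the signal states.

We have not optimized the constants. In particular, when $\Popt\geq1-\epsilon$ with $\epsilon$ fixed, our bounds show that the worst case of $\log\log(1/\Ppg)$ grows linearly in $k$, but they do not determine the slope.

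\end{document}
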